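# Influence Difference Maximization under Independent Cascades and Linear Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence Difference Maximization asks for the seed set whose influence changes most between a lower and an upper estimate of a network's parameters. He and Kempe showed that under the Independent Cascade Model it is hard to approximate within $n^{1-\epsilon}$. They expected the Linear Threshold Model to be about as hard.

We strengthen their theorem in two ways. With exactly $k$ seeds, as in their definition, the problem is NP-hard to approximate within $2^{n^{2-\epsilon}}$, and the exponent 2 is optimal for probabilities from a fixed finite set. Without a cardinality constraint, the factor $n^{1-\epsilon}$ is NP-hard even when all edges have the same probability and the same arbitrarily small constant relative error.

For the Linear Threshold Model with at most $k$ seeds, or with no constraint, much better approximations exist. We give a randomized $O((n\log n)^{2/3})$-approximation for all graphs and an $O(\log n)$-approximation for acyclic graphs. On general graphs, no constant factor is achievable unless $\mathrm P=\mathrm{NP}$. For some $c>0$, neither is the factor $2^{c\sqrt{\log n}}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$.

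## 1 Introduction

An algorithm for Influence Maximization selects a few members of a social network so that a behavior they adopt spreads widely [10]. Its input gives the strength of every social tie. These strengths have to be estimated, and a user would like to know whether the estimation errors matter.

He and Kempe [7] turned this question into an optimization problem and proved it hard under one of the two standard diffusion models. *We ask how hard the problem really is, and how much the answer depends on the model.*

### 1.1 Influence Difference Maximization

Let $G=(V,E)$ be a directed graph on $n$ nodes. Write $\sigma_\theta(S)$ for the expected number of nodes activated by the seed set $S$ under edge parameters $\theta$. The Independent Cascade (IC) and Linear Threshold (LT) models are recalled in Section 2.

**Definition 1 (Influence Difference Maximization [7]).** Given parameters $\theta\ge\theta'$ (coordinate-wise), maximize
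$$\delta(S)=\sigma_\theta(S)-\sigma_{\theta'}(S).$$
We write $\mathrm{IDM}_=$ for the problem with the constraint $|S|=k$, $\mathrm{IDM}_\le$ for the constraint $|S|\le k$, and $\mathrm{IDM}$ for the unconstrained problem.

He and Kempe define the problem as $\mathrm{IDM}_=$ and prove their theorem by way of $\mathrm{IDM}$. The theorem rules out an $n^{1-\epsilon}$-approximation under the IC model unless $\mathrm{NP}\subseteq\mathrm{ZPP}$.

Their reduction is from Independent Set, so it inherits other bounds for that problem. Zuckerman's theorem [15] weakens the assumption to $\mathrm P\ne\mathrm{NP}$. The result of Khot and Ponnuswami [11] raises the factor to $n/2^{(\log n)^{3/4+\epsilon}}$, if NP has no randomized quasi-polynomial algorithms. We know of no other published improvement.

### 1.2 The Independent Cascade Model

All of these factors are below $n$. For the problem as originally defined, the correct factor is exponential.

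**Theorem 1.** *Fix $\epsilon>0$ and rationals $0\le p'<p\le1$. Under the IC model, $\mathrm{IDM}_=$ is NP-hard to approximate within $2^{n^{2-\epsilon}}$. This holds on acyclic graphs in which one edge has $(\theta'_e,\theta_e)=(p',p)$ and every other edge has $\theta'_e=\theta_e\in\{\frac12,1\}$.*

*Conversely, if all probabilities come from a fixed finite set, a $2^{O(n^2)}$-approximation can be found in polynomial time.*

Theorem 1 relies on the equality $|S|=k$, and its instances have exponentially small optima. The next theorem has neither feature. It also closes a gap between the theory and the experiments of [7]: the reduction there uses probabilities that may lie anywhere in $[0,1]$, whereas the experiments use a common base probability and relative errors as small as 1%.

**Theorem 2.** *Fix $\epsilon>0$ and rationals $0<p'<p\le1$. Under the IC model, $\mathrm{IDM}$, $\mathrm{IDM}_\le$ and $\mathrm{IDM}_=$ are NP-hard to approximate within $n^{1-\epsilon}$, even if $(\theta'_e,\theta_e)=(p',p)$ for every edge $e$.*

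### 1.3 Is the Linear Threshold Model Equally Hard?

The IC reductions let any one of many neighbors activate a node with high probability. The LT model does not allow this. He and Kempe left that model open, and judged a substantially better approximation for it to be unlikely. For $\mathrm{IDM}$ and $\mathrm{IDM}_\le$, there is one.

**Theorem 3.** *Under the LT model, randomized polynomial-time algorithms achieve the following factors with probability at least $1-1/n$:*

1. *$O((n\log n)^{2/3})$ for $\mathrm{IDM}_\le$ and $\mathrm{IDM}$, on all graphs.*
2. *$O(\log n)$ for $\mathrm{IDM}_\le$ and $\mathrm{IDM}$, on acyclic graphs.*
3. *$O(n)$ for all three versions, improving to $O(1/\Delta)$ if $\theta'\le(1-\Delta)\theta$.*

Thus the theorem of [7] does not extend to unconstrained LT instances unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For a constant relative error the contrast is sharper still: the LT model admits a constant factor, while the IC model is $n^{1-\epsilon}$-hard.

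The general LT problem is nevertheless far from easy.

**Theorem 4.** *Under the LT model, $\mathrm{IDM}$, $\mathrm{IDM}_\le$ and $\mathrm{IDM}_=$ are NP-hard to approximate within any constant. For some $c>0$, none of them has a polynomial-time $2^{c\sqrt{\log n}}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$.*

This factor exceeds every power of $\log n$. In view of Theorem 3(2), the reduction has to exploit cycles.

### 1.4 Diagnosis vs. Robust Optimization

Later work on parameter intervals, notably by He and Kempe [8] and Chen et al. [5], seeks a seed set that performs well under every admissible setting. That is a max-min problem with a different objective. Here the task is to find a set whose influence is badly misestimated.

Several of our ingredients come from elsewhere.

- **Reductions for the IC model.** Theorem 2 simulates the bipartite construction of [7] with unreliable edges. Theorem 1 uses the standard view of a clique as $\binom r2$ edges spanning few vertices, which Zehmakan [14] also applies to a diffusion problem. Abebe, Adamic and Kleinberg [1] use Clique to rule out multiplicative guarantees for a different, signed, seeding objective.
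- **Gap amplification.** Theorem 4 composes an instance with itself, in the spirit of Karger, Motwani and Ramkumar [9]. It starts from directed cuts in acyclic graphs, whose APX-hardness was shown by Lampis, Kaouri and Mitsou [12].
- **Walks.** Viewing LT influence through paths, and sampling influence in reverse, are standard [3, 6, 10]. Section 4.3 uses two classical Markov chain arguments: the last-exit decomposition and Khas'minskii's tail bound. The quantity $\sigma_\theta(S)-|S|$ in Section 4.1 is the outward influence of [13].

## 2 Models and Preliminaries

Networks have no self-loops, parameters are rational, and $1\le k<n$. Logarithms are to base 2. A $\rho$-approximation returns a feasible set $S$ with $\delta(S)\ge\mathrm{OPT}/\rho$.

Since $\delta(V)=0$, the problem $\mathrm{IDM}$ is $\mathrm{IDM}_\le$ with $k=n-1$. Running an algorithm for $\mathrm{IDM}_=$ with every $k$ gives a list that contains an approximate solution of $\mathrm{IDM}$. Our reductions can examine each set on the list in turn. It therefore suffices to prove Theorems 2 and 4 for $\mathrm{IDM}$.

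### 2.1 Influence Diffusion Models

We use the live-edge descriptions of Kempe, Kleinberg and Tardos [10]. In both models, the active nodes are those reachable from $S$ along live edges.

In the **IC model**, each edge $e$ is live independently with probability $\theta_e$. We couple the two parameter settings: $e$ is live in both with probability $\theta'_e$, and only in the upper setting with probability $\theta_e-\theta'_e$.

In the **LT model**, $\sum_u\theta_{u,v}\le1$ for every $v$. Each node $v$ independently picks at most one in-neighbor, choosing $u$ with probability $\theta_{u,v}$, and the edge $(u,v)$ becomes live. To couple the settings, let $v$ pick $u$ *firmly* with probability $\theta'_{u,v}$ and *doubtfully* with probability $\eta_{u,v}=\theta_{u,v}-\theta'_{u,v}$. The lower setting uses only the firm picks.

### 2.2 Walks and Witnesses

In the LT model, the *walk* from $v$ follows the picks, so it moves against the direction of the edges. It ends at a node that has no pick or whose pick has already been visited. The *firm walk* is the part of the walk before its first doubtful step.

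Both walks have the **restart property**. Given the walk up to its arrival at $w$, the remainder is distributed as a fresh walk from $w$, cut off just before it would enter an earlier node. This holds because the picks of $w$ and of all unvisited nodes are still unexposed.

A *witness* for $S$ is a sequence of distinct nodes $v_0,\dots,v_t$, with each step marked firm or doubtful, such that some step is doubtful and $v_t$ is the only node of the sequence in $S$. Its *weight* is the product of its step probabilities. This is the probability that the walk from $v_0$ begins with it.

**Lemma 1.** *Under the LT model, $\delta(S)$ is the total weight of the witnesses for $S$.*

**Proof.** A node is active in the upper setting exactly when its walk meets $S$, and in the lower setting exactly when its firm walk does. It is therefore active only in the upper setting exactly when its walk begins with a witness. A walk begins with at most one witness. ∎

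### 2.3 Results Used

- **Independent Set** [15]. For every $\epsilon>0$, it is NP-hard to approximate Maximum Independent Set on $N$ vertices within $N^{1-\epsilon}$.
- **Max-Cut** [2]. For some constant $\kappa'>0$, the following is NP-hard. Given a graph of maximum degree 3 and a number $\alpha$, distinguish whether its maximum cut contains at most a fraction $\alpha$ of the edges, or at least a fraction $\alpha+\kappa'$.
- **Submodular maximization** [4]. A nonnegative submodular function, given by a value oracle, can be maximized within a constant factor in expectation in randomized polynomial time. This holds subject to $|S|\le k$ and subject to $|S|=k$.

## 3 Approximation hardness

### 3.1 Independent Cascades with Exactly $k$ Seeds

**Proof of Theorem 1.** We reduce from Clique. Let $H$ have $N$ vertices and at least $\binom r2$ edges, where $r\ge2$ is the clique size sought. Put $L=N^C$, for an integer constant $C$ chosen below, and $Q=NL+1$. The network has the following nodes:

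- a block of $Q$ nodes for each edge of $H$;
- $L$ *relays* for each vertex of $H$;
- $L$ *collectors*;
- two further nodes $s$ and $t$.

Each node in the block of $\{i,j\}$ has edges of probability 1 to all relays of $i$ and $j$. Each relay has edges of probability $\frac12$ to all collectors. Each collector has an edge of probability 1 to $t$. The one uncertain edge is $(s,t)$. Set $k=\binom r2Q+1$.

Only $t$ can be active in one setting and not in the other. Hence $\delta(S)=0$ unless $S$ contains $s$ and contains neither $t$ nor a collector. For such a set,
$$\delta(S)=(p-p')\,2^{-L\cdot R(S)},\tag{1}$$
where $R(S)$ counts the relays that are seeds or out-neighbors of seeds.

If $H$ has an $r$-clique, take $s$ together with the blocks of the clique's edges. Then $R(S)=rL$.

Suppose that $H$ has no $r$-clique. Any set of size $k$ with positive value has at least $\binom r2Q-NL>(\binom r2-1)Q$ nodes in blocks, so it meets at least $\binom r2$ blocks. The corresponding edges span at least $r+1$ vertices, and thus $R(S)\ge(r+1)L$.

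By (1), we can evaluate $\delta$, and any approximation factor below $2^{L^2}$ distinguishes the two cases. Since $n=O(N^{C+3})$, a large enough $C$ gives $n^{2-\epsilon}<L^2$ for all large $N$. This proves the hardness claim.

For the converse, suppose the probabilities come from a fixed finite set. Every possible outcome of the coupling then has probability $2^{-O(n^2)}$. Hence $\delta(S)>0$ implies $\delta(S)\ge2^{-O(n^2)}$. As $\delta\le n$, it suffices to find a $k$-set of positive value whenever one exists.

Let $C_v$ be the set of nodes that reach $v$ along edges with $\theta'_e=1$, including $v$ itself. If $\delta(S)>0$, then in some outcome an edge $(u,v)$ with $\theta_{u,v}>\theta'_{u,v}$ leaves the lower active set. That active set contains $S\cup\{u\}$ and is disjoint from $C_v$. Therefore $u\notin C_v$ and $|V\setminus C_v|\ge k$.

Search for an edge with $\theta_{u,v}>\theta'_{u,v}$ that satisfies these two conditions. Return any $k$-subset of $V\setminus C_v$ containing $u$. With positive probability, $(u,v)$ is live in the upper setting while the lower setting has only its probability-1 edges. Then $v$ is active only in the upper setting, so the returned set has positive value. ∎

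### 3.2 Independent Cascades with Uniform Errors

**Proof of Theorem 2.** Let $H$ be a graph on $N$ vertices with independence number $\alpha$. Put $L=\lceil C\log N\rceil$ for a large constant $C=C(p')$.

For each vertex $i$, create two bidirected cliques $A_i,B_i$ of $L$ nodes each, and one edge from a node $a_i\in A_i$ to a node $b_i\in B_i$. For each ordered pair $(i,j)$ of adjacent vertices, add all edges from $A_i$ to $B_j$. Thus $n=2NL$.

If $X$ is independent, seed the nodes $a_i$ with $i\in X$. Each corresponding $b_i$ is active exactly when $(a_i,b_i)$ is live. Hence $\mathrm{OPT}\ge(p-p')\alpha$.

For the other direction, consider the following event in the lower setting: every clique is strongly connected, and some edge from $A_i$ to $B_j$ is live for every adjacent pair $(i,j)$. By considering paths of length two inside the cliques, the event fails with probability at most
$$n^2(1-p'^2)^{L-2}+N^2(1-p')^{L^2}\le1/n.$$

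Given any $S$, let $X=\{i:S\cap A_i\neq\emptyset\}$. Let $I$ consist of the vertices of $X$ with no neighbor in $X$, so that $I$ is independent. On the event above, the two settings agree on every $A_i$. They also agree on $B_j$ for $j\notin I$. Indeed, such a clique is entirely active in both settings if it contains a seed or $j$ has a neighbor in $X$, and it is inactive in both otherwise. Therefore
$$\delta(S)\le L|I|+1\le2L\max(1,|I|).$$

An $n^{1-\epsilon}$-approximation thus yields an independent set, either $I$ or a single vertex, within a factor $2Ln^{1-\epsilon}/(p-p')$ of $\alpha$. For large $N$, this factor is at most $N^{1-\epsilon/2}$. ∎

### 3.3 Linear Thresholds

We prove Theorem 4 in three steps. We start from a directed cut problem with a constant gap. We raise the gap to the power $h$ in a game played on a Markov chain. We then realize the chain as an LT network.

For a directed multigraph $F$, let $d(F)$ be the maximum, over vertex sets $X$, of the fraction of arcs $(s,t)$ with $s\in X$ and $t\notin X$. Call $F$ *layered* if its vertices are split into nonempty layers $F_1,\dots,F_6$ and every arc goes to a strictly higher layer.

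**Lemma 2.** *For some constant $\kappa\in(0,\frac14]$, the following is NP-hard. Given a layered $F$ with $\frac14\le d(F)\le\frac12$ and a number $d_0\in[\frac14,\frac12]$, distinguish $d(F)\le d_0$ from $d(F)\ge d_0+\kappa$.*

**Proof.** Take a Max-Cut instance of maximum degree 3 with $m$ edges. Color it greedily with four colors, and use the color classes as $F_2,\dots,F_5$, adding isolated vertices to empty classes. Let $F_1=\{s^*\}$ and $F_6=\{t^*\}$. Replace each edge $\{v,w\}$, where $v$ is in the lower layer, by the arcs $(s^*,v)$ and $(w,t^*)$ and two copies of $(v,w)$.

Some optimal $X$ contains $s^*$ and not $t^*$. Such a set cuts two of the four arcs if it separates $v$ from $w$, and one otherwise. Thus $d(F)=(m+\text{max cut})/(4m)$. ∎

Let $F$ have $N$ vertices and write $d=d(F)$. Fix a constant $q\le\kappa/8$ that is the reciprocal of an integer. For a depth $h\ge1$, set
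$$\tau=q^{2h},\qquad \gamma=\frac{\tau}{2^{h+4}N},\qquad B=(24\gamma^{-6})^h,\qquad K=\frac{B}{q\tau}.$$

**The chain.** We define Markov chains $H_0,\dots,H_h$. Each has a *test entry*, a *play entry* and an *exit*. To *test* or *play* a chain means to move to the corresponding entry.

The chain $H_0$, called a *leaf*, contains a deterministic path
$$u_1\to z_1\to u_2\to z_2\to\dots\to u_K\to z_K\to\text{exit}.$$
We call $u_i$ a *gate* and $z_i$ its *partner*. The test entry is $u_1$. The play entry is an additional state that moves to a uniformly random partner.

The chain $H_j$ contains one copy of $H_{j-1}$, called a *child*, for each vertex of $F$. It also has a play entry and states $c_1,\dots,c_7$. Its test entry is $c_1$ and its exit is $c_7$. The new transitions are as follows.

- From $c_i$ with $i\le6$, move to $c_{i+1}$ with probability $\gamma$. Otherwise, test a uniformly random child in $F_i$.
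- From the play entry, choose a uniformly random arc $(s,t)$ and test $t$.
- From the exit of child $t$, with probability $q$, choose a uniformly random arc $(s,t)$ into $t$ and play $s$. Otherwise, or if there is no such arc, move to $c_1$.

Cut a run of $H_j$ into *rounds* at its visits to $c_1$.

**Lemma 3.** *From any state of $H_h$, the expected number of steps to the exit is at most $2KB$. The expected number of visits to play entries of leaves is at most $B$.*

**Proof.** In $H_0$, the two counts are at most $2K$ and $1$. In $H_j$, a round starting at $c_1$ reaches the exit with probability $\gamma^6$. The expected number of rounds is therefore at most $1+\gamma^{-6}\le2\gamma^{-6}$. A round visits at most six children, because their layers strictly decrease, and it takes at most twelve other steps. Each level thus multiplies the two bounds by at most $24\gamma^{-6}$. ∎

**The game.** A strategy $x$ assigns a number $x_u\in[0,1]$ to each gate $u$. A token starts at the play entry of $H_h$ and runs until it exits or dies. At each visit to a gate $u$, it dies with probability $x_u$. Whenever it moves from a leaf's play entry to the partner of $u$, it earns $x_u$. Let $\mathrm{val}(x)$ denote its expected earnings.

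The intended way to earn is to survive the test of a child $t$ whose gates are all zero, and then to play a child $s$ with nonzero gates. This corresponds to a cut arc $(s,t)$. The returns to $c_1$ make other routes unprofitable, because the token must retest the lower layers many times before it reaches a higher one.

**Lemma 4.** *Let $\mu=q(d+4q)$. Every strategy has $\mathrm{val}(x)\le\mu^h+\tau$. Under some $\{0,1\}$-valued strategy, the token earns a positive amount with probability at least $(qd)^h$.*

**Proof.** For the second claim, let $X$ attain $d(F)$. Leaves are addressed by sequences of $h$ vertices. Set $x=1$ in the leaves with address in $X^h$, and $x=0$ elsewhere. The first child tested and the child played directly after it form a uniformly random arc $(s,t)$. If $t\notin X$, the token survives the test. So with probability at least $qd$ it arrives at the play entry of a child in $X$. Repeating this argument $h$ times proves the claim.

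For the first claim, set $x$ to zero in every leaf where its average is below $\tau/B$. By Lemma 3, those leaves earned at most $\tau$ in total. Earnings elsewhere do not decrease. It remains to bound the value of the modified strategy by $\mu^h$.

Call a copy of $H_j$ *occupied* if it has a nonzero gate. An unoccupied copy neither pays nor kills. Let $T_j$ be the largest expected earnings during one test of an occupied copy of $H_j$, counted until its exit or the token's death. Define $P_j$ likewise for one play. We prove by induction on $j\le h$ that:

- (a) a test of an occupied copy of $H_j$ is survived with probability at most $q$;
- (b) $T_j\le8\gamma N(2^j-1)\le\tau/2$;
- (c) $P_j\le\mu^j\le1$.

In an occupied leaf, $\sum_ux_u\ge K\tau/B=1/q$. A test is thus survived with probability at most $e^{-1/q}\le q$. Also $T_0=0$ and $P_0\le1$.

*Tests.* Consider an occupied copy of $H_j$, and let $F_i$ be the lowest layer with an occupied child. Let $\beta$ be the probability that a round starting at $c_1$ tests an occupied child in $F_i$. Then $\beta\ge\gamma^{i-1}/(2N)$. The round reaches $c_{i+1}$ with probability $\gamma^i\le2\gamma N\beta$. A round that does neither visits only unoccupied children.

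Each round kills the token with probability at least $\beta(1-q)\ge\beta/2$. The expected number of rounds is therefore at most $2/\beta$. So the token exits with probability at most $(2/\beta)\gamma^i\le4\gamma N\le q$, which proves (a).

A round that tests an occupied child in $F_i$ earns at most $T_{j-1}$ in expectation, since any later plays in it are in lower layers. A round that reaches $c_{i+1}$ earns at most $T_{j-1}+\frac q{1-q}P_{j-1}\le2$ in expectation. Hence
$$T_j\le\frac2\beta\left(\beta T_{j-1}+4\gamma N\beta\right)=2T_{j-1}+8\gamma N,$$
which proves (b).

*Plays.* The initial test earns at most $T_{j-1}$. At most a fraction $d$ of the arcs $(s,t)$ have $s$ occupied and $t$ unoccupied. If $t$ is occupied, its test is survived with probability at most $q$. So the initial test is directly followed by a play of an occupied child with probability at most $q(d+q)$.

The expected number of further plays in this round is at most $q^2/(1-q)\le2q^2$. After the round, the token earns at most $T_j$. Thus
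$$P_j\le T_{j-1}+q(d+3q)P_{j-1}+T_j\le q(d+3q)\mu^{j-1}+\tau\le\mu^j.$$
The last step uses $\mu\ge q^2$, which gives $\tau\le q^{2j}\le q^2\mu^{j-1}$. ∎

**The network.** An LT walk cannot revisit a node, so we make many copies of each state. Put
$$\Lambda=12KB/\tau,\qquad W=6\Lambda^2/\tau,\qquad\eta=\tau/(6\Lambda).$$
Create $W$ numbered copies of each state of $H_h$, for a total of $n_0$ nodes. The *lifted chain* follows $H_h$ and chooses a uniformly random copy of each state it enters. The one exception is the step from a gate to its partner, which keeps the copy number. Each gate copy thus has its own partner copy.

Each node picks firmly according to the transition probabilities of the lifted chain, and copies of the final exit pick nothing. At a partner copy, we multiply these probabilities by $1-\eta$ and add a doubtful pick of its own gate copy, with probability $\eta$.

Finally, add $M=n_0(B+1)/\tau$ *followers*. Each firmly picks a uniformly random copy of the play entry of $H_h$. The pick probabilities at every node sum to at most 1, so this is an LT instance.

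For a seed set $S$, let $x^S_u$ be the fraction of the copies of gate $u$ that lie in $S$.

**Lemma 5.** *Every $S$ satisfies $\delta(S)\le\eta M(\mathrm{val}(x^S)+\tau)$. Some $S$ satisfies $\delta(S)\ge\eta M(qd)^h/2$.*

**Proof.** A doubtful step goes from a partner copy to its gate copy, which can only pick that same partner copy. In a witness, the doubtful step is therefore the last one, and it ends at a seed. The nodes of a witness are distinct, so the partner copy is either its first node or was entered from a leaf's play entry.

Take a witness that starts at a follower, and remove its first and last steps. What remains is an initial segment of a lifted run. This segment avoids $S$ and ends by moving from a leaf's play entry to the partner of a seed. Copy numbers are chosen independently, so the probabilities of all such segments sum to at most $\mathrm{val}(x^S)$. Each follower thus contributes at most $\eta\,\mathrm{val}(x^S)$. By Lemma 3, each of the other $n_0$ nodes contributes at most $\eta(B+1)$. This proves the upper bound.

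For the lower bound, take the $\{0,1\}$-valued strategy of Lemma 4 and seed all copies of its nonzero gates. After its first step, a follower's firm walk is a lifted run that is stopped before its first repetition and halted with probability $\eta$ at each partner. Each of the following events has probability at most $\tau/6$:

- the lifted run takes more than $\Lambda$ steps (by Lemma 3 and Markov's inequality);
- it repeats a node within $\Lambda$ steps (probability at most $\Lambda^2/W$);
- it is halted within $\Lambda$ steps (probability at most $\Lambda\eta$).

So the firm walk reaches the partner of a seed, without meeting $S$, with probability at least $(qd)^h-\tau/2$. This is at least $(qd)^h/2$, because $d\ge q$. At the first such arrival, the next step is doubtful with probability $\eta$, and it then completes a witness. ∎

**Proof of Theorem 4.** Let $\nu=(q(d_0+4q))^h$, so that $\nu\ge\tau$. If $d\le d_0$, Lemma 4 gives $\mathrm{val}(x^S)+\tau\le3\nu$ for every $S$.

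If $d\ge d_0+\kappa$, then $d/(d_0+4q)\ge1+\kappa/2$. By Lemma 5, an algorithm with factor less than $(1+\kappa/2)^h/6$ returns a set $S$ with
$$\mathrm{val}(x^S)+\tau\ge\frac{\delta(S)}{\eta M}>3\nu.$$
We can compute $\mathrm{val}(x^S)$ exactly by solving a linear system. Such an algorithm therefore decides the problem of Lemma 2.

The network has $n=(2^hN)^{O(h)}$ nodes and is built in time polynomial in $n$. A sufficiently large constant $h$ gives NP-hardness for any constant factor. For $h=\lceil\log N\rceil$, we have $n=N^{O(\log N)}$ and $\sqrt{\log n}=O(h)$. Hence $(1+\kappa/2)^h/6>2^{c\sqrt{\log n}}$ for some $c>0$ and all large $N$. ∎

## 4 Algorithms

This section proves Theorem 3. We may assume that $n$ exceeds a suitable constant and that $\eta:=\max_{u,v}\eta_{u,v}$ is positive.

### 4.1 Witnesses That Start with a Doubtful Step

Let $\Phi(S)\le\delta(S)$ be the total weight of the witnesses for $S$ whose first step is doubtful. If $\eta_{u,v}=\eta$, then any set containing $u$ and not $v$ has $\Phi(S)\ge\eta$. In all three versions of the problem, the maxima of $\Phi$ and $\delta$ are therefore at least $\eta$.

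**Lemma 6.** *In randomized polynomial time, with failure probability at most $1/n^2$, one can estimate $\delta$ within $\eta/n^2$ on all sets simultaneously, and find a feasible set that maximizes $\Phi$ within a constant factor.*

**Proof.** For a node $v$ and an edge $(z,y)$, force $y$ to pick $z$ doubtfully and sample all other picks. Let $\pi_{v,z,y}(S)$ be the probability that the walk from $v$ then begins with a witness for $S$ whose first doubtful step is from $y$ to $z$. By Lemma 1,
$$\delta(S)=\sum_{v,z,y}\eta_{z,y}\,\pi_{v,z,y}(S).$$
The terms with $v=y$ sum to $\Phi(S)$.

By Hoeffding's inequality and a union bound over all $2^n$ sets, polynomially many samples estimate every $\pi_{v,z,y}(S)$ within $n^{-5}$. This gives both functions within $\eta/n^2$.

For $v=y$, a sampled walk contributes $\mathbf 1[S\text{ meets the walk}]-\mathbf 1[y\in S]$. This function is nonnegative and submodular, so the estimate of $\Phi$ is too. Apply the algorithm of [4] to that estimate $O(\log n)$ times and keep the best result. ∎

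Every witness splits, at the node $y$ where its first doubtful step begins, into a firm *prefix* ending at $y$ and a *suffix* starting at $y$. Its weight is the product of their weights. The suffix is itself a witness, and it is counted by $\Phi$.

**Proof of Theorem 3(3).** Distinct prefixes with the same first and last node describe mutually exclusive events. The prefixes ending at a given $y$ therefore have total weight at most $n$, and so $\delta\le n\Phi$.

If $\theta'\le(1-\Delta)\theta$, then given the nodes of a walk, its first step is doubtful with probability at least $\Delta$. Therefore
$$\Phi(S)\ge\Delta(\sigma_\theta(S)-|S|)\ge\Delta\,\delta(S).$$
In both cases, the set from Lemma 6 achieves the stated factor. ∎

### 4.2 General Graphs

Maximizing $\Phi$ works poorly only when the suffixes are fed by prefixes of large total weight. In that case we can afford to add wrong seeds that block some of this weight. The next lemma makes the trade-off precise.

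Fix an optimal set $S^*$. Let $a(w)$ be the expected number of nodes whose firm walk visits $w$ and meets no node of $S^*$ up to and including $w$. Thus $a$ vanishes on $S^*$. For $U\subseteq V$, write $a(U)=\sum_{w\in U}a(w)$. Let $\delta^*_U$ and $\Phi^*_U$ be the contributions to $\delta(S^*)$ and $\Phi(S^*)$ of the witnesses that end in $U$.

**Lemma 7.** *Every $U\subseteq V$ satisfies $\delta(U)\ge\delta^*_U-a(U)\,\Phi^*_U$.*

**Proof.** Fix a node $y$, and consider the prefixes that end at $y$, avoid $S^*$ and meet $U$. For each starting node they are mutually exclusive, and each implies that the firm walk reaches a node of $U$ without meeting $S^*$. Their total weight is therefore at most $a(U)$.

Consequently, among the witnesses for $S^*$ that end in $U$, those whose prefix meets $U$ weigh at most $a(U)\Phi^*_U$. A walk that begins with one of the others meets $U$, while its firm part does not. These events are mutually exclusive for each starting node, so all of their weight counts toward $\delta(U)$. ∎

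It now suffices to produce a short list of candidates, a few of which cover $S^*$ and have small $a(U)$. We must do this without knowing $S^*$ or $a$. Put
$$\ell=\lceil(n\log n)^{1/3}\rceil,\qquad J=\lceil\log(n/\ell)\rceil.$$

> **Algorithm 1: Intervals Along Walks**
>
> 1. Start with an empty list.
> 2. In each phase $i=0,\dots,J-1$, sample $2^i$ independent firm walks from uniformly random nodes. Process them one after another, appending each node not yet listed when it is visited.
> 3. Append all remaining nodes in any order.
> 4. Take as candidates the set from Lemma 6 and all intervals of the list with at most $k$ nodes.
> 5. Return the candidate with the largest estimated value of $\delta$.

**Lemma 8.** *The set $S^*$ is covered by $r$ disjoint intervals $U$ of the list, each with $|U|\le k$ and $a(U)\le\ell^2$, where $\mathbb E[r]=O(\ell^2)$.*

**Proof.** We first discard a few intervals that avoid $S^*$, so that the remaining nodes have small total $a$-value. We then cut what remains into pieces.

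Let $f(w)=\sigma_{\theta'}(\{w\})$, so that $a(w)\le f(w)$. A sampled walk visits $w$ with probability $f(w)/n$. Let $Y_i$ be the set of nodes not listed before phase $i$, and let $Y_J$ be the set appended in Step 3. Since $t(1-t)^{m-1}\le1/m$ on $[0,1]$, for $0\le i\le J$ we have
$$\mathbb E\Big[\sum_{w\in Y_i}f(w)\Big]=\sum_wf(w)\Big(1-\frac{f(w)}n\Big)^{2^i-1}\le\frac{n^2}{2^i}.\tag{2}$$

Fix a phase $i<J$ and condition on $Y_i$. Call $w\in Y_i$ *sheltered* if, with probability at least $\frac12$, the firm walk from $w$ visits at least $\ell$ nodes of $Y_i$ (counting $w$) without meeting $S^*$. No node of $S^*$ is sheltered.

*Unsheltered nodes have small total $a$-value.* Truncate the firm walk from any node $v$ just before its first node in $S^*$, if there is one. Suppose the truncated walk arrives at an unsheltered $w\in Y_i$. By the restart property, with conditional probability at least $\frac12$, the node $w$ is among its last $\ell$ nodes in $Y_i$. At most $\ell$ nodes have this property. Summing over $w$ and $v$ gives
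$$a(\{w\in Y_i:w\text{ unsheltered}\})\le2n\ell.\tag{3}$$

*Sheltered nodes lie in few intervals.* On each walk sampled in phase $i$, mark consecutive segments called *trials*. A trial starts at the first sheltered node not contained in an earlier trial. It closes at the earliest of three moments:

- at its $\ell$-th node in $Y_i$, which is a success;
- at the end of the walk, which is also a success;
- just before a node of $S^*$, which is a failure unless the trial has already succeeded.

The trials avoid $S^*$ and contain every sheltered node of the walk. By the restart property and the definition of sheltered, each trial fails with conditional probability at most $\frac12$. The expected number of trials is therefore at most twice the expected number of successes.

A walk with $X$ nodes in $Y_i$ has at most $X/\ell+1$ successes. Removing the conditioning and using (2), we get $\mathbb E[X]\le n/2^i$. The expected number of trials in phase $i$ is thus at most $2(n/\ell+2^i)\le4n/\ell$.

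The nodes appended during one trial form an interval of the list, possibly empty. Call these intervals *discarded*. Let $D$ be their number, and let $A$ be the total $a$-value of all other nodes. A node that is appended in phase $i$ and not discarded is an unsheltered member of $Y_i$. Using (3) for each phase and (2) for $Y_J$, we obtain
$$\mathbb E[D]\le4Jn/\ell,\qquad\mathbb E[A]\le(2J+1)n\ell.$$

*Cutting.* Start an interval at the first uncovered node of $S^*$. Extend it to the right as far as possible, subject to containing no discarded node, having at most $k$ nodes, and having $a$-value at most $\ell^2$. Repeat until $S^*$ is covered. We count the intervals by the first of the following reasons that stops them.

- At most one reaches the end of the list.
- At most $D$ are followed by a discarded node.
- At most $\min(n/k,k)\le\sqrt n$ have $k$ nodes, since the intervals are disjoint and each contains a node of $S^*$.
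- Each other interval, together with the next node, has $a$-value above $\ell^2$. That next node has positive $a$-value, so it is outside $S^*$ and does not start a later interval. These extended intervals are thus disjoint, and there are at most $A/\ell^2$ of them.

Altogether, $\mathbb E[r]=O(n\log n/\ell+\sqrt n)=O(\ell^2)$. ∎

**Proof of Theorem 3(1).** Sum Lemma 7 over the intervals $U_1,\dots,U_r$ of Lemma 8:
$$\mathrm{OPT}=\sum_{j=1}^r\delta^*_{U_j}\le r\cdot\max_j\delta(U_j)+\ell^2\,\Phi(S^*).$$
By Markov's inequality, $r=O(\ell^2)$ with probability at least $\frac12$. In that case, either some $U_j$ or the set from Lemma 6 has value $\Omega(\mathrm{OPT}/\ell^2)$.

The estimation error is at most $\eta/n^2\le\mathrm{OPT}/n^2$, so the returned candidate also has value $\Omega(\mathrm{OPT}/\ell^2)$. Taking the candidates from $O(\log n)$ independent lists reduces the total failure probability below $1/n$. ∎

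### 4.3 Acyclic Graphs

On an acyclic graph, a walk never runs into itself, so it is a Markov chain. This makes a linear relaxation available.

**Proof of Theorem 3(2).** Let $g(v,u)$ be the probability that the walk from $v$ visits $u$, with $g(v,v)=1$. Both $g$ and $\delta$ can be computed exactly by processing the nodes in topological order. Solve the linear program
$$\begin{aligned}
\text{Maximize}\quad&\textstyle\sum_u\delta(\{u\})\,x_u\\
\text{subject to}\quad&\textstyle\sum_ug(v,u)\,x_u\le1\quad\text{for all }v,\\
&\textstyle\sum_ux_u\le k,\qquad x\ge0.
\end{aligned}$$
Let $Z$ be its value.

*The program is a relaxation.* For $u\in S^*$, let $x_u$ be the probability that the walk from $u$ meets no other node of $S^*$. Put $x_u=0$ elsewhere. By the Markov property, $g(v,u)x_u$ is the probability that $u$ is the last node of $S^*$ on the walk from $v$. These events are disjoint, so $x$ is feasible.

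Similarly, the objective value of $x$ is the expected number of walks that take a doubtful step on the way to their *last* node in $S^*$. This includes every walk that does so on the way to its first node in $S^*$. Hence $Z\ge\mathrm{OPT}\ge\eta$.

*Heavy walks matter little.* Now let $x$ be an optimal solution. The *mass* of a walk is the sum of $x_u$ over its nodes. Its *gain* is the same sum over the nodes outside its firm part. Then $Z$ is the sum of the expected gains of the $n$ walks.

From any node, the expected mass is at most 1, so the mass exceeds 2 with probability at most $\frac12$. When the accumulated mass first exceeds 2, it is at most 3, because every $x_u\le1$. Restarting at the next node and using induction, the mass exceeds $3j$ with probability at most $2^{-j}$.

Put $j=\lceil4\log n\rceil+1$, and call a walk *heavy* if its mass exceeds $6j$. Suppose a heavy walk takes a doubtful step from $y$ to $z$. Then either its part up to $y$ or its part from $z$ onward has mass above $3j$. For a fixed start and a fixed edge, each of these two cases has probability at most $\eta2^{-j}$.

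There are $n$ starts and at most $n^2/2$ edges, and every gain is at most $n$. Heavy walks therefore contribute at most $n^4\eta2^{-j}\le Z/2$ to the objective.

*Rounding.* Select each node $u$ independently with probability $x_u/(24j)$. Output the selected set if it has at most $k$ nodes, and $\emptyset$ otherwise.

Fix a walk that is not heavy and a node $u$ on it outside its firm part. Some other node of the walk is selected with probability at most $\frac14$. By Markov's inequality, at least $k$ nodes other than $u$ are selected with probability at most $\frac1{24}$. So with probability at least $x_u/(48j)$, the output meets the walk in $u$ alone. The walk then begins with a witness.

These events are disjoint for different $u$. The output $S$ thus satisfies $\mathbb E[\delta(S)]\ge Z/(96j)$. Since $\delta(S)\le Z$ always, one draw achieves $Z/(192j)$ with probability at least $1/(192j)$. The best of $O(\log^2n)$ draws does so with probability at least $1-1/n$. ∎

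## 5 Discussion

The IC and LT models admit the same greedy guarantee for Influence Maximization, yet they differ sharply when one asks how sensitive influence is to the parameters. Under the IC model, a small uniform relative error already makes the question $n^{1-\epsilon}$-hard. Under the LT model, the same kind of error permits a constant factor. There, a small value returned by the algorithm certifies, with high probability and up to that factor, that no feasible seed set is badly misestimated.

Our bounds for general LT instances do not match. With at most $k$ seeds, and under the assumption of Theorem 4, we have hardness $2^{c\sqrt{\log n}}$ against a randomized $O((n\log n)^{2/3})$-approximation. With exactly $k$ seeds and arbitrary intervals, our upper bound is only $O(n)$, because padding a good set with further seeds can destroy its value. We also do not know whether acyclic LT instances admit a constant factor.

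## References

[1] R. Abebe, L. Adamic and J. Kleinberg. Mitigating overexposure in viral marketing. AAAI 2018.

[2] P. Berman and M. Karpinski. On some tighter inapproximability results. ICALP 1999.

[3] C. Borgs, M. Brautbar, J. Chayes and B. Lucier. Maximizing social influence in nearly optimal time. SODA 2014.

[4] N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. Submodular maximization with cardinality constraints. SODA 2014.

[5] W. Chen, T. Lin, Z. Tan, M. Zhao and X. Zhou. Robust influence maximization. KDD 2016.

[6] W. Chen, Y. Yuan and L. Zhang. Scalable influence maximization in social networks under the linear threshold model. ICDM 2010.

[7] X. He and D. Kempe. Stability of influence maximization. arXiv:1501.04579, 2015.

[8] X. He and D. Kempe. Robust influence maximization. KDD 2016.

[9] D. Karger, R. Motwani and G. Ramkumar. On approximating the longest path in a graph. *Algorithmica* 18, 1997.

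[10] D. Kempe, J. Kleinberg and É. Tardos. Maximizing the spread of influence through a social network. KDD 2003.

[11] S. Khot and A. K. Ponnuswami. Better inapproximability results for MaxClique, Chromatic Number and Min-3Lin-Deletion. ICALP 2006.

[12] M. Lampis, G. Kaouri and V. Mitsou. On the algorithmic effectiveness of digraph decompositions and complexity measures. *Discrete Optimization* 8, 2011.

[13] H. T. Nguyen, T. P. Nguyen, T. N. Vu and T. N. Dinh. Outward influence and cascade size estimation in billion-scale networks. SIGMETRICS 2017.

[14] A. N. Zehmakan. Majority opinion diffusion in social networks: An adversarial approach. arXiv:2012.03143, 2020.

[15] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3, 2007.
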